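\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Rr}{\mathbb{R}}
\newcommand{\Nn}{\mathcal{N}}
\newcommand{\Ii}{\mathcal{I}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\TV}{\operatorname{TV}}

\begin{document}

\title{LatShift: A Square-Root Law for Model Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Designed shifts protect a federated model from an eavesdropper at the price of a secret channel from each agent to the server. The ModShift design spends one secret real number to hide one direction. This paper determines how much secret communication is needed to hide all $d$ directions when the updates are Gaussian around the model. Nulling the eavesdropper's Fisher information exactly takes order $d$ secret bits per agent. Reducing it to any fixed positive fraction takes only order $\sqrt d$ bits, and we find the exact leading constant for every pair of server and eavesdropper information levels. We also find the exact asymptotic cost of making the joint transmissions of all agents nearly independent of the model. Both limits are attained by lattice shifts, and both converses cover all one-way schemes. The transmissions can be disguised so that no test reliably distinguishes them from honest training on a decoy problem.
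\end{abstract}

\section{Introduction}
In federated learning \cite{mcmahan}, a server (Bob) builds a model by averaging the updates of $K$ agents. An eavesdropper (Eve) who records every uplink can form the same average. Kherani and Mitra \cite{modshift} proposed to obtain \textbf{model privacy} by shifting each update and telling Bob the shift over a narrow secret channel. Their scheme, ModShift, uses one secret scalar per update, makes Eve's Fisher Information Matrix (FIM) singular, and passes a convergence test for tampering. MaxModShift \cite{maxmodshift} optimizes such shifts under a power constraint. In both designs Eve's FIM keeps rank $d-1$. The alternative considered there, noise injection, affects every direction but uses $d$ secret scalars. We ask how narrow the secret channel can be if the \emph{whole} model is to be hidden.

Several lines of work bear on this question. Parameter encoders have been optimized under Fisher information criteria and a secrecy constraint \cite{goken}. If the public channel is not used, Bob needs order $d$ bits per agent to keep a constant fraction of his Fisher information \cite{bho,bo}. A very short key suffices if Eve need only suffer a large distortion \cite{schieler}, but she may then still learn a great deal. The closest formulation is that of G\"unl\"u \emph{et al.} \cite{gunlu}, who give first-order rate regions for hiding a remote source with a key and decoder side information. Their leakage rate vanishes without a key when the side information is perfect. Rate regions do not resolve costs or leakages that are $o(d)$, and our results concern that scale.

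Our construction uses an agent's own sampling noise in place of most of a key, which is the idea of entropic security \cite{rw,ds}. It is a nested lattice Wyner--Ziv code \cite{zse}, and relies on the known fact that a Gaussian folded modulo a good lattice becomes flat at the same volume threshold at which decoding fails \cite{llb,ddrt}. Square-root corrections to such thresholds are familiar from lattice coding \cite{izf} and key agreement \cite{htw}. The main new arguments are the converses. Bob is not required to decode any update, so packing bounds do not apply. We instead analyze how Fisher information can change when the noise variance changes by order $d^{-1/2}$; see \cite{dytso} for earlier finite-dimensional bounds on such transitions.

The contributions are as follows. Costs are in nats, and $\Phi$ is the standard normal distribution function.
\begin{enumerate}
\item Leaving Bob a fraction $\alpha$ and Eve a fraction $\epsilon$ of the Fisher information in every direction costs $(C(\alpha,\epsilon)+o(1))\sqrt{d/2}$ per agent. Here $C$ is a convexified form of $\Phi^{-1}(\alpha)-\Phi^{-1}(\epsilon)$ (Theorem~\ref{thm:fim}). At $\epsilon=0$ the cost is at least $\alpha d/2$.
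\item For models of norm at most $R\sqrt d$, giving Bob efficiency $\alpha$ while Eve's entire view changes by at most $\epsilon$ in total variation has asymptotic total cost
\[
\tfrac d2\ln(KR^2)+\alpha K\sqrt{d\ln(K/\epsilon)}
\]
(Theorem~\ref{thm:tv}).
\item Over many rounds, the scheme leaves Bob's iterates unchanged and passes every tamper test, up to a prescribed probability and with an explicit non-asymptotic cost (Proposition~\ref{prop:decoy}).
\end{enumerate}

\section{System Model}
Agent $k\in\{1,\dots,K\}$ holds an update $X_k\in\Rr^d$, where $d\ge2$. We make two assumptions.

\textbf{Assumption 1.} $X_k=\theta+Z_k$, where $\theta$ is unknown and the $Z_k$ are independent $\Nn(0,\Id)$ vectors.

After scaling, this describes local least squares with orthonormal designs and Gaussian label noise, and $\theta$ is then the model. It also describes one round of stochastic gradient descent with Gaussian gradient noise of known covariance, and $\theta$ is then the mean update. In \cite{modshift} Eve's unknown is the individual update, observed in channel noise. Here it is the population quantity that Bob is trying to learn.

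\textbf{Assumption 2.} Agent $k$ generates a public message $Y_k$ and a secret message $S_k$ from $X_k$ and private randomness alone.

Bob receives both messages and Eve receives $Y_k$, all without noise. Eve knows the scheme and has unlimited computing power. The message $Y_k$ may take values in any standard Borel space. The message $S_k$ is a word of a binary prefix code, which may depend on $Y_k$. Its \emph{cost} is
\[
B_k=\ln 2\cdot\sup_\theta\E_\theta[\text{length of }S_k],
\]
so that $H(S_k|Y_k)\le B_k$ under any prior on $\theta$. Separate keys between Bob and each agent are covered, because an agent can draw a key and send it as $S_k$. Feedback within a round and keys common to several agents are excluded.

We drop the index $k$ when discussing one agent. A message $M$ generated from $X$ has score $m=\E_\theta[Z|M]$ and FIM
\begin{equation}\label{eq:fim}
\J_M(\theta)=\E_\theta[mm^T]\preceq\Id .
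\end{equation}
The subscript $B$ stands for $M=(Y,S)$ and the subscript $E$ for $M=Y$. We write $|\cdot|$ for the Euclidean norm and $\TV$ for total variation distance.

Since $|Z|^2$ has variance $2d$, every event $F$ satisfies
\begin{equation}\label{eq:event}
\E[|Z|^2 1_F]\le d\,\Pp(F)+\sqrt{2d}.
\end{equation}
We also use the following tail bounds \cite{lm}, valid for $\ell>0$:
\begin{equation}\label{eq:lm}
\begin{aligned}
\Pp(|Z|^2\le d-2\sqrt{d\ell})&\le e^{-\ell},\\
\Pp(|Z|^2\ge d+2\sqrt{d\ell}+2\ell)&\le e^{-\ell}.
\end{aligned}
\end{equation}
In particular, $\Pp(|Z|>2\sqrt d)\le e^{-d/2}$.

\section{Proposed Scheme: LatShift}
Each agent shifts its update by a lattice vector and tells Bob only a short hash of the shift. We draw lattices of covolume $V$ from the $SL_d(\Rr)$-invariant probability law. Siegel's mean value theorem \cite{siegel} states that, for integrable $f$,
\begin{equation}\label{eq:siegel}
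\E\sum_{\lambda\in\Lambda\setminus\{0\}}f(\lambda)=\frac1V\int f .
\end{equation}

The scheme has a privacy radius $r$, a decoding radius $\rho$ and a tolerance $\gamma\in(0,1)$. Set
\begin{align}
V&=\gamma^2(2\pi)^{d/2}e^{r^2/2},\nonumber\\
b&=\max\Big\{0,\ \frac d2\ln\frac{\rho^2}{d}+\frac{d-r^2}{2}+3\ln\frac1\gamma\Big\},\label{eq:b}
\end{align}
and choose a prime $q\in[2e^b,4e^b]$. The agent proceeds as follows.
\begin{enumerate}
\item Draw a lattice $\Lambda$ of covolume $V$ and a uniformly random homomorphism $h:\Lambda\to\mathbb Z_q$. Fix a basis of $\Lambda$, and call its half-open parallelepiped the cell.
\item Find the shift $\lambda\in\Lambda$ for which $X+\lambda$ is in the cell.
\item Send $Y=(\Lambda,h,X+\lambda)$ publicly and $S=h(\lambda)$ secretly.
\end{enumerate}
The cost is at most $\ln(2q)\le b+3$. Given $(\Lambda,h)$, Eve's observation is equivalent to the coset $X+\Lambda$, and Bob's is equivalent to $X+\ker h$. To decode around a center $\mu$, Bob looks for a point of his coset within distance $\rho$ of $\mu$.

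\begin{lemma}\label{lem:lat}
LatShift has the following properties.
\begin{enumerate}
\item[(a)] For any $x,\mu\in\Rr^d$, the probability that $x+\ker h$ has a point other than $x$ within distance $\rho$ of $\mu$ is at most $\gamma$.
\item[(b)] For any $\theta$, replacing $X+\lambda$ by a uniform point of the cell changes the law of $Y$ by at most $\Pp(|Z|<r)+\gamma/2$ in total variation.
\item[(c)] For all $\theta$, $\J_E(\theta)=j_E\Id$ and $\J_B(\theta)=j_B\Id$, where
\begin{align*}
\sqrt{j_E}&\le\sqrt{r^2\,\Pp(|Z|<r)/d}+(3\gamma^2)^{1/6},\\
j_B&\ge\Pp(|Z|\le\rho)-\sqrt{2/d}-\gamma(1+\rho/\sqrt d)^2 .
\end{align*}
\end{enumerate}
\end{lemma}
\begin{proof}
(a) A vector of $\Lambda\setminus q\Lambda$ lies in $\ker h$ with probability $1/q$. A ball of radius $\rho$ has volume at most $(2\pi e\rho^2/d)^{d/2}$. Applying (\ref{eq:siegel}) to $\Lambda$ and $q\Lambda$, the expected number of such points is at most
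\[
(q^{-1}+q^{-d})(2\pi e\rho^2/d)^{d/2}/V\le\gamma .
\]

(b) For bounded integrable $f$, put $f_\Lambda(y)=\sum_{\lambda\in\Lambda}f(y+\lambda)$. Unfolding gives $\int_{\rm cell}f_\Lambda^2=\sum_\lambda\int f(z)f(z+\lambda)\,dz$. By (\ref{eq:siegel}), this has mean $\int f^2+(\int f)^2/V$. The Cauchy--Schwarz inequality then gives
\begin{equation}\label{eq:flat}
\E\int_{\rm cell}\Big|f_\Lambda-\frac1V\int f\Big|\le\Big(V\int|f|^2\Big)^{1/2},
\end{equation}
and the same argument applies to vector-valued $f$. Let $g$ be the density of $Z$ multiplied by $1_{|z|\ge r}$. Then $Vg\le\gamma^2$, so the right side of (\ref{eq:flat}) is at most $\gamma$ for $f=g(\cdot-\theta)$. Restoring the removed mass adds at most $2\Pp(|Z|<r)$ to the $L^1$ distance from the uniform density. Halving gives the claim.

(c) For given $\theta$, the two scores are the conditional means of $Z$ given its respective cosets, so their laws do not depend on $\theta$. The law of $(\Lambda,h,Z)$ is rotation invariant. Hence both FIMs are multiples of $\Id$.

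Split Eve's score as $m_1+m_2$, where $m_1=\E[Z1_{|Z|<r}|Y]$. Then $\E|m_1|^2\le r^2\Pp(|Z|<r)$. The function $f(z)=zg(z)$ has integral zero, so (\ref{eq:flat}) gives $\E|m_2|\le\gamma\sqrt d$. Also $\E|m_2|^4\le\E|Z|^4\le3d^2$. By H\"older's inequality,
\[
\E|m_2|^2\le(\E|m_2|)^{2/3}(\E|m_2|^4)^{1/3}\le(3\gamma^2)^{1/3}d .
\]
This proves the bound on $j_E$.

Finally, $d(1-j_B)$ is the minimum mean square error (MMSE) of $Z$ given $(\Lambda,h,Z+\ker h)$. Estimate $Z$ by a point of the coset with norm at most $\rho$, or by $0$ if there is none. Outside the event in (a), the error is $|Z|1_{|Z|>\rho}$. On that event, which has probability at most $\gamma$ given $Z$, the error is at most $|Z|+\rho$. Now apply (\ref{eq:event}).
\end{proof}

Bob needs no side information to begin. He decodes the first agent around $0$, and agent $k$ around the mean of the $k-1$ updates already decoded.

\begin{prop}\label{prop:seq}
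Let $|\theta|\le R\sqrt d$, $r^2\le d$, and $\gamma=e^{-\ell}$ with $0<\ell\le d/2$. Let the agents use the radii $\rho_1=(R+2)\sqrt d$ and
\[
\rho_k^2=\frac{k}{k-1}\big(d+2\sqrt{d\ell}+2\ell\big),\qquad k\ge2 .
\]
Then Bob recovers $X_1,\dots,X_n$ exactly with probability at least $1-2n\gamma$, at total cost at most
\[
\frac d2\ln\big(n(R+2)^2\big)+n\Big(\sqrt{d\ell}+\frac{d-r^2}{2}+4\ell+3\Big).
\]
\end{prop}
\begin{proof}
Let $\mu_1=0$, and let $\mu_k$ be the mean of $X_1,\dots,X_{k-1}$. For $k\ge2$ we have $X_k-\mu_k\sim\Nn(0,\frac{k}{k-1}\Id)$. By (\ref{eq:lm}), $\Pp(|X_k-\mu_k|>\rho_k)\le\gamma$ for every $k\ge1$. The pair $(X_k,\mu_k)$ is independent of $(\Lambda_k,h_k)$, so Lemma~\ref{lem:lat}(a) applies to it. Outside these $2n$ events, decoding is correct by induction. The cost follows by summing (\ref{eq:b}), in which the terms $\frac d2\ln\frac k{k-1}$ telescope.
\end{proof}

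\section{Model Shift Design}
We first use the FIM as the design criterion, and impose it in every direction. For $0\le\epsilon<\alpha<1$, the problem for one agent is
\begin{align*}
\mathcal P_1:\quad&B_{\rm FIM}=\inf B\\
&\text{s.t. }\ \J_B(\theta)\succeq\alpha\Id,\quad \J_E(\theta)\preceq\epsilon\Id\quad\forall\theta\in\Rr^d .
\end{align*}
The infimum is over all schemes satisfying Assumption 2.

Exact singularity in fixed directions is expensive. The next result combines Basu's completeness argument \cite{basu} with the information bound of \cite{bo}.

\begin{prop}\label{prop:null}
Let $\Pi$ be an orthogonal projection with $\J_E(\theta)\Pi=0$ for all $\theta$. Then $\tr(\Pi\J_B(\theta))\le2B$. In particular, $B_{\rm FIM}\ge\alpha d/2$ when $\epsilon=0$.
\end{prop}
\begin{proof}
For any measurable $F$, the gradient of $\Pp_\theta(Y\in F)$ is $\E_\theta[m1_{Y\in F}]$, where $m$ is Eve's score. As $\Pi m=0$, this probability is invariant under translations in the range of $\Pi$. It is the Gaussian convolution of $x\mapsto\Pp(Y\in F|X=x)$, and Gaussian convolution is injective on bounded functions. The latter function therefore has the same invariance almost everywhere, so $Y$ is independent of $\Pi Z$.

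The relative entropy of a law with respect to a standard Gaussian is at least half the squared norm of its mean. Hence, for fixed $\theta$,
\[
\tr(\Pi\J_B)\le2I(\Pi Z;Y,S)=2I(\Pi Z;S|Y)\le2B.\qedhere
\]
\end{proof}

For $\epsilon>0$ we need different tools. Give $\theta$ the prior $\Nn(0,\tau^2\Id)$, and put $c=\tau^2/(1+\tau^2)$ and $U=\sqrt c\,X$. Then
\begin{equation}\label{eq:rev}
\theta/\sqrt c=U+G,
\end{equation}
where $G\sim\Nn(0,\Id)$ is independent of $(X,Y,S)$. Thus the model is a noisy version of the update, and we may vary this noise while keeping the scheme fixed.

For a noise $W$ independent of $(X,Y,S)$, let $p(\cdot|M)$ be the conditional density of $U+W$, and define
\[
\Ii_M(W)=\E\,|\nabla\ln p(U+W|M)|^2 .
\]
The posterior score of $\theta$ is $m-\theta/\tau^2$, and $\E[m|\theta]=0$. Therefore
\begin{equation}\label{eq:link}
\Ii_M(G)=c\,\big(\E\tr\J_M(\theta)+d/\tau^2\big).
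\end{equation}

We use two classical facts \cite{stam}. First, $\nabla\ln p(U+W|M)$ is the conditional mean of the score of $W$ given $(U+W,M)$. It follows that $\Ii_E(W)\le\Ii_B(W)$, that both are at most the Fisher information of $W$, and that neither increases when independent noise is added to $W$.

Second, let $W(t)=W(0)+\sqrt t\,G$ with $W(0)$ independent and bounded. De Bruijn's identity says that the differential entropy of $U+W(t)$ given $M$ has derivative $\Ii_M(W(t))/2$. The difference of these entropies for Bob and Eve is $H(S|Y,U+W(t))-H(S|Y)$. Hence, for $0<t_0<t_1$,
\begin{multline}\label{eq:area}
\frac12\int_{t_0}^{t_1}\big[\Ii_B(W(t))-\Ii_E(W(t))\big]\,dt\\
\le H(S|Y,U+W(t_1))\le B .
\end{multline}
The cost thus bounds the area between Bob's and Eve's information curves. Both converses show that a gap between these curves cannot close quickly.

\begin{lemma}\label{lem:ibp}
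Let $v=U'+\sqrt t\,G$, with $G$ independent of $(U',M)$, and let $s$ be the score of $v$ given $M$. Let $g(v,M)$ be locally Lipschitz in $v$, with $g$ and $\nabla g$ square integrable. Then
\[
|\E\langle s,\nabla g\rangle|\le t^{-1}\sqrt{2d\,\E g^2}.
\]
\end{lemma}
\begin{proof}
We have $s=-\E[G|v,M]/\sqrt t$. Gaussian integration by parts gives $\sqrt t\,\E\langle G,\nabla g\rangle=\E[(|G|^2-d)g]$. Apply the Cauchy--Schwarz inequality.
\end{proof}

The next lemma decomposes $G$ according to its norm. Fix $\kappa\in(0,1)$ and $\eta>0$. Let $\Xi$ be independent and uniform on the unit sphere, and define
\[
W_a=\sqrt{\kappa d}\;\Xi+\sqrt{t_a}\,G,\qquad t_a=1-\kappa+a\sqrt{2/d}.
\]
Let $T$ be an independent real variable with finitely many values, whose law does not depend on $d$, such that
\begin{gather}
\sup_a|\Pp(T\le a)-\Phi(a/\kappa)|\le\eta,\label{eq:T1}\\
\TV\big(\text{law}(T)*\Nn(0,1-\kappa^2),\ \Nn(0,1)\big)\le\eta .\label{eq:T2}
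\end{gather}
A sufficiently fine quantization of $\Nn(0,\kappa^2)$ has both properties.

\begin{lemma}\label{lem:window}
As $d\to\infty$, uniformly over schemes and $\tau$, we have $\Ii_M(W_a)\le d+o(d)$ for each fixed $a$, and
\[
\Big|\Ii_M(G)-\sum_a\Pp(T=a)\,\Ii_M(W_a)\Big|\le4\eta d+o(d).
\]
\end{lemma}
\begin{proof}
\emph{Step 1: the score of $W_a$.} This score is $\psi_a=-\E[G|W_a]/\sqrt{t_a}$. It is parallel to $W_a$ because the density is radial. Therefore
\[
\frac{\E|\psi_a|^2}{d}\le\E\,\frac{\langle G,W_a\rangle^2}{t_a d\,|W_a|^2}\longrightarrow1 .
\]
Indeed, the integrand tends to $1$ in probability, and it is at most $|G|^2/(t_ad)$, which is bounded in $L^2$. This proves the first claim.

Since $\E\langle\psi_a,W_a\rangle=-d$ and $\E|W_a|^2=d+o(d)$, we also have $\E|\psi_a+W_a|^2=o(d)$. Let $e_M(W)$ be the MMSE of $W$ given $(U+W,M)$. The conditional score of $U+W_T$ is $\E[\psi_T|U+W_T,M]$. Hence
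\begin{equation}\label{eq:mmse}
\begin{aligned}
\Ii_M(W_T)&=d-e_M(W_T)+o(d),\\
\Ii_M(G)&=d-e_M(G).
\end{aligned}
\end{equation}

\emph{Step 2: $W_T$ is close to $G$.} By rotation invariance, $(|W_a|^2-d)/\sqrt{2d}$ has the law of
\[
\Big[a+\sqrt{2\kappa t_a}\,G_1+\frac{t_a(G_1^2-1)}{\sqrt{2d}}\Big]+t_a\frac{\chi^2_{d-1}-(d-1)}{\sqrt{2d}},
\]
where $G_1\sim\Nn(0,1)$ and $\chi^2_{d-1}$ are independent. The bracket converges in law to $\Nn(a,2\kappa(1-\kappa))$. The last term converges in total variation to $\Nn(0,(1-\kappa)^2)$, by Stirling's formula and Scheff\'e's lemma. Their sum therefore converges in total variation to $\Nn(a,1-\kappa^2)$. Likewise $(|G|^2-d)/\sqrt{2d}$ converges in total variation to $\Nn(0,1)$. Both $W_T$ and $G$ are radial, so (\ref{eq:T2}) gives $\TV(W_T,G)\le\eta+o(1)$.

Couple the two noises, independently of $(X,Y,S)$, so that they differ with probability at most $\eta+o(1)$. For either noise $W$, we have $|W|/\sqrt d\to1$ in $L^2$. Projecting an optimal estimator onto the ball of radius $\sqrt d$ thus adds at most $o(d)$ to its mean square error. The squared error of any estimator in that ball is at most $(|W|+\sqrt d)^2$, which is $4d+o(d)$ in $L^1$. Using each projected estimator for the other noise gives
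\begin{equation}\label{eq:couple}
|e_M(W_T)-e_M(G)|\le4\eta d+o(d).
\end{equation}

\emph{Step 3: revealing $T$.} Let $v=U+W_T$. Let $s$ and $s_T$ be its scores given $M$ and given $(M,T)$, so that $s=\E[s_T|v,M]$. Let $g$ be the logarithm of the posterior probability of the realized value of $T$, given $(v,M)$. Then $\nabla g=s_T-s$, and
\[
\sum_a\Pp(T=a)\,\Ii_M(W_a)-\Ii_M(W_T)=\E\langle s_T,\nabla g\rangle .
\]
As $u\ln^2u\le1$ on $[0,1]$, $\E g^2$ is at most the number of values of $T$. Lemma~\ref{lem:ibp}, applied conditionally on $T$, shows that the right side is $O(\sqrt d)$. Combine this with (\ref{eq:mmse}) and (\ref{eq:couple}).
\end{proof}

We can now solve $\mathcal P_1$. For $\alpha,\epsilon\in(0,1)$, define
\begin{equation}\label{eq:C}
C(\alpha,\epsilon)=\inf\big\{\E[x-y]:\E\Phi(x)\ge\alpha,\ \E\Phi(y)\le\epsilon\big\},
\end{equation}
where the infimum is over bounded real random variables $x\ge y$. The function $C$ is finite, and mixing laws shows that it is convex. It is therefore continuous on $(0,1)^2$.

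\begin{theorem}\label{thm:fim}
For fixed $0<\epsilon<\alpha<1$, as $d\to\infty$,
\[
B_{\rm FIM}=\big(C(\alpha,\epsilon)+o(1)\big)\sqrt{d/2}.
\]
The lower bound holds even if the constraints are weakened to $\tr\J_B\ge\alpha d$ and $\tr\J_E\le\epsilon d$. Moreover,
\begin{equation}\label{eq:Cb}
2\Phi^{-1}\Big(\frac{1+\alpha-\epsilon}2\Big)\le C(\alpha,\epsilon)\le\Phi^{-1}(\alpha)-\Phi^{-1}(\epsilon).
\end{equation}
In particular, $B_{\rm FIM}\sim\sqrt{2d}\;\Phi^{-1}(1-\epsilon)$ when $\alpha=1-\epsilon$.
\end{theorem}
\begin{proof}
\emph{Achievability.} Take $(x,y)$ feasible for $C(\alpha+\eta,\epsilon-\eta)$, with $\eta$ small. The agent draws $(x,y)$, includes it in $Y$, and runs LatShift with
\[
\rho^2=d+x\sqrt{2d},\qquad r^2=d+y\sqrt{2d},\qquad\gamma=1/d .
\]
By (\ref{eq:b}), the cost is at most $\E[x-y]\sqrt{d/2}+3\ln d+3$. Each FIM is the average of the FIMs given $(x,y)$. Lemma~\ref{lem:lat}(c) and the central limit theorem give $j_B\ge\E\Phi(x)-o(1)$ and $j_E\le\E\Phi(y)+o(1)$. The scheme is thus feasible for large $d$. Optimize over $(x,y)$ and let $\eta\to0$.

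\emph{Converse.} Take $\tau=d$, and let $[-a_0,a_0]$ contain the values of $T$. On this interval put $u_M(a)=\min\{1,\Ii_M(W_a)/d\}$. These functions are nonincreasing, and $u_B\ge u_E$. Since $dt_a=\sqrt{2/d}\,da$, inequality (\ref{eq:area}) gives
\begin{equation}\label{eq:area2}
B\ge\sqrt{d/2}\int_{-a_0}^{a_0}(u_B-u_E)\,da .
\end{equation}
By (\ref{eq:link}) and Lemma~\ref{lem:window}, for large $d$,
\[
\E u_B(T)\ge\alpha-5\eta,\qquad\E u_E(T)\le\epsilon+5\eta .
\]
Let $\xi$ be independent and uniform on $(0,1)$. Define
\[
x=\kappa^{-1}\sup\big(\{-a_0\}\cup\{a\in[-a_0,a_0]:u_B(a)>\xi\}\big),
\]
and define $y$ in the same way from $u_E$. Then $x\ge y$, and by Fubini's theorem the integral in (\ref{eq:area2}) equals $\kappa\E[x-y]$. Monotonicity and (\ref{eq:T1}) give
\begin{align*}
\E u_B(T)&\le\Pp(T\le\kappa x)\le\E\Phi(x)+\eta,\\
\E u_E(T)&\ge\Pp(T<\kappa y)\ge\E\Phi(y)-\eta .
\end{align*}
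Hence $B\ge\kappa\,C(\alpha-6\eta,\epsilon+6\eta)\sqrt{d/2}$ for all large $d$. Let $\eta\to0$ and $\kappa\to1$.

\emph{Bounds on $C$.} Constant $x$ and $y$ give the upper bound in (\ref{eq:Cb}). For the lower bound, note that $\Phi(x)-\Phi(y)\le2\Phi((x-y)/2)-1$. The right side is concave in $x-y\ge0$, so Jensen's inequality applies.
\end{proof}

When $\alpha=1-\epsilon$, constant $x$ and $y$ are optimal, so a secret message of fixed length attains the limit. Comparison with Proposition~\ref{prop:null} shows that tolerating any fixed positive leakage lowers the cost from order $d$ to order $\sqrt d$.

\section{Privacy of the Entire Transcript}
Fisher information adds over agents, so a small leakage from each may still be useful to Eve when $K$ is large. We now require that all the uplinks together reveal almost nothing. Write $\mathbf Y=(Y_1,\dots,Y_K)$ and $\mathbf S=(S_1,\dots,S_K)$. Let $P_\theta$ be the law of $\mathbf Y$, and let $\Theta=\{\theta:|\theta|\le R\sqrt d\}$. The problem is
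\begin{align*}
\mathcal P_2:\quad&B_{\rm TV}=\inf\textstyle\sum_kB_k\\
\text{s.t. }\ &\TV(P_\theta,P_{\theta'})\le\epsilon\quad\forall\theta,\theta'\in\Theta,\\
&\E_\theta|\hat\theta(\mathbf Y,\mathbf S)-\theta|^2\le\frac{d}{\alpha K}\quad\forall\theta\in\Theta .
\end{align*}
The infimum is over all schemes and all estimators $\hat\theta$. Plain averaging has risk $d/K$, so $\alpha$ is Bob's relative efficiency.

\begin{theorem}\label{thm:tv}
Fix $\alpha\in(0,1)$ and put $L=\ln(K/\epsilon)$. Suppose that $d,K,R\to\infty$ and $\epsilon\to0$, with $L=o(\sqrt d)$ and $\ln R=O(L)$. Then
\[
B_{\rm TV}=(1+o(1))\Big[\frac d2\ln(KR^2)+\alpha K\sqrt{dL}\Big].
\]
\end{theorem}

\begin{proof}[Proof of achievability]
Fix $\eta>0$ with $\alpha+2\eta<1$. Use $n_0=\lceil\eta K\rceil$ pilot agents and $n=\lceil(\alpha+\eta)K\rceil$ main agents. The others are silent. All active agents take
\[
r^2=d-2\sqrt{d(L+2)},\qquad\gamma=\big(\epsilon/(KR)\big)^3 .
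\]
By Lemma~\ref{lem:lat}(b) and (\ref{eq:lm}), every $P_\theta$ is within $K(e^{-L-2}+\gamma/2)\le\epsilon/2$ of one fixed law. The privacy constraint follows.

The pilot agents follow Proposition~\ref{prop:seq}, with $\ell=\ln(1/\gamma)=O(L)$. Let $\mu$ be the mean of their updates. The main agents use
\[
\rho^2=(1+1/n_0)\big(d+\eta\sqrt{dL}\big).
\]
By (\ref{eq:b}), each of them costs at most $d/(2n_0)+(1+\eta/2+o(1))\sqrt{dL}$. Since $nd/n_0=O(d/\eta)$, the total cost is at most
\[
(1+o(1))\tfrac d2\ln(KR^2)+(\alpha+O(\eta))K\sqrt{dL}.
\]

Bob decodes each main agent around $\mu$, and substitutes $\mu$ if he finds no point. He averages the $n$ results and projects the average onto $\Theta$. A pilot error or a false point occurs with probability at most $2K\gamma$, which contributes at most $8K\gamma R^2d=o(d/K)$ to the risk. Otherwise the result for agent $k$ is $X_k-D_k$, where
\[
D_k=(X_k-\mu)\,1_{|X_k-\mu|>\rho}.
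\]
It remains to bound the average $\bar D$ of these vectors.

We have $X_k-\mu\sim\Nn(0,(1+1/n_0)\Id)$ and $L\to\infty$. Thus $\Pp(|X_k-\mu|>\rho)\to0$, and (\ref{eq:event}) gives $\E|D_k|^2=o(d)$. Given $\Delta=\theta-\mu$, the $D_k$ are i.i.d.\ with mean $\omega\Delta$, where
\[
\omega=\Pp\big(|X_k-\mu|^2+\chi_2^2>\rho^2\,\big|\,\Delta\big)
\]
and $\chi_2^2$ is independent. This is the standard identity $\E[Wf(|W|^2)]=\Delta\,\E f(|W|^2+\chi^2_2)$ for $W\sim\Nn(\Delta,\Id)$ and bounded $f$. It follows by differentiating the Poisson mixture form of the noncentral chi-square law in $\Delta$. Since $\E\omega\to0$ and $\omega\le1$,
\[
\E|\bar D|^2\le\frac{\E|D_k|^2}{n}+\big(\E|\Delta|^4\,\E\omega\big)^{1/2}=o(d/K).
\]
Bob's risk is therefore at most $(1+o(1))d/n$, uniformly on $\Theta$. This is eventually below $d/(\alpha K)$. Let $\eta\to0$.
\end{proof}

\begin{proof}[Proof of the converse]
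Take the prior $\Nn(0,\tau^2\Id)$ with $\tau=R/2$. The complement of $\Theta$ has prior probability $\beta\le e^{-d/2}$. We may assume that $\hat\theta\in\Theta$. Models outside $\Theta$ then contribute $O(R^2d\sqrt\beta)=o(d/K)$ to the Bayes risk, so this risk is at most $(1+o(1))d/(\alpha K)$. The agents are independent given $\theta$, and hence
\begin{multline}\label{eq:split}
\sum_kB_k\ge H(\mathbf S|\mathbf Y)\\
=I(\theta;\mathbf S|\mathbf Y)+\sum_kH(S_k|Y_k,\theta).
\end{multline}
The two terms on the right will give the two terms of the theorem.

\emph{Step 1: describing the model.} The Gaussian rate-distortion bound gives
\[
I(\theta;\mathbf Y,\mathbf S)\ge\tfrac d2\ln(\alpha K\tau^2)-o(d).
\]
Let $\imath$ be the logarithm of the ratio of the posterior density of $\theta$ given $\mathbf Y$ to its prior density. The posterior is a mixture of Gaussians with covariance $(K+\tau^{-2})^{-1}\Id$, so
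\[
\imath\le\tfrac d2\ln(1+K\tau^2)+|\theta|^2/(2\tau^2).
\]
The law of $(\theta,\mathbf Y)$ is within $\epsilon+2\beta$ of the product of its marginals. Thus $\Pp(\imath>\ln2)\le2(\epsilon+2\beta)\to0$. With (\ref{eq:event}), this gives $I(\theta;\mathbf Y)=\E\imath=o(d\ln(KR^2))$. Subtracting,
\begin{equation}\label{eq:first}
I(\theta;\mathbf S|\mathbf Y)\ge(1-o(1))\tfrac d2\ln(KR^2).
\end{equation}

\emph{Step 2: each agent rarely leaks.} Fix $\eta\in(0,1)$ and put
\[
t=1-2(1-\eta)\sqrt{L/d}.
\]
Apply (\ref{eq:rev}) to each agent separately. Let $\pi$ be the density of $\theta/\sqrt c\sim\Nn(0,(1+\tau^2)\Id)$. Let $p_k(\cdot|y)$ be the density of $U_k+\sqrt t\,G$ given $Y_k=y$, and define
\[
F_k=\{(v,y):p_k(v|y)>e^{3L}\pi(v)\}.
\]
Let $f_k(\theta)=\Pp_\theta((\theta/\sqrt c,Y_k)\in F_k)$. Let $\bar f(\theta)$ be the sum over $k$ of the same probabilities when $\mathbf Y$ is drawn from its marginal law $\bar P$ instead.

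For every $y$, the section of $F_k$ has $\pi$-measure at most $e^{-3L}$. Hence $\E\bar f\le Ke^{-3L}$, and Markov's inequality gives $\Pp(\bar f>\epsilon)\le e^{-2L}$. Suppose that $\theta\in\Theta$ and $\bar f(\theta)\le\epsilon$. Since $\TV(P_\theta,\bar P)\le\epsilon+\beta$, independence of the agents gives
\[
1-\prod_k(1-f_k(\theta))\le\bar f(\theta)+\epsilon+\beta\le3\epsilon .
\]
For small $\epsilon$ this implies $\sum_kf_k(\theta)\le4\epsilon$. Averaging over all $\theta$, we eventually have
\begin{equation}\label{eq:rare}
\frac1K\sum_k\E f_k\le\frac{4\epsilon}K+\beta+e^{-2L}\le5e^{-L}.
\end{equation}

\emph{Step 3: reducing the noise.} Note that $\E f_k=\Pp((U_k+G,Y_k)\in F_k)$. Let
\[
\nu_k=\Pp\big((U_k+\sqrt t\,G,Y_k)\in F_k\big).
\]
The log-likelihood ratio of $\Nn(0,t\Id)$ to $\Nn(0,\Id)$ at the point $\sqrt t\,G$ is $-\frac d2\ln t-\frac{1-t}2|G|^2$. It has mean $(1+o(1))(1-\eta)^2L$ and variance at most $2L$. By Chebyshev's inequality it exceeds $(1-\eta)L$ with probability $o(1)$. Changing measure in (\ref{eq:rare}) therefore gives
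\begin{equation}\label{eq:nu}
\frac1K\sum_k\nu_k\le5e^{-\eta L}+o(1)=o(1).
\end{equation}

\emph{Step 4: Eve's information at the reduced noise.} Let $v=U_k+\sqrt t\,G$, and let $s=-\E[G|v,Y_k]/\sqrt t$ be its score given $Y_k$. By Jensen's inequality and (\ref{eq:event}),
\[
\E[|s|^21_{F_k}]\le(d\nu_k+\sqrt{2d})/t .
\]
For the complement, take $g=\min\{\ln(p_k(v|Y_k)/\pi(v)),\,3L\}$. We have $\Pp(g<-u)\le e^{-u}$ for $u>0$, so $\E g^2\le9L^2+2$. Also $\nabla g=(s-\nabla\ln\pi)1_{F_k^c}$ almost everywhere, and
\[
\E|s|^2\le d/t,\qquad\E|\nabla\ln\pi(v)|^2\le d/(1+\tau^2).
\]
Lemma~\ref{lem:ibp} and the Cauchy--Schwarz inequality give
\[
\E[|s|^21_{F_k^c}]\le\frac{\sqrt{2d(9L^2+2)}}{t}+\frac{d}{\sqrt{t(1+\tau^2)}}=o(d).
\]
Together with (\ref{eq:nu}), these bounds show that
\begin{equation}\label{eq:eve}
\sum_k\Ii_{E,k}(\sqrt t\,G)=o(Kd).
\end{equation}

\emph{Step 5: the area between the curves.} By the van Trees inequality \cite{gl}, the Bayes risk is at least
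\[
d^2\Big/\Big(\sum_k\E\tr\J_{B,k}(\theta)+d/\tau^2\Big).
\]
With (\ref{eq:link}), this gives $\sum_k\Ii_{B,k}(G)\ge(\alpha-o(1))Kd$. Apply (\ref{eq:area}) on $[t,1]$ with $W(0)=0$. Since both curves are nonincreasing, (\ref{eq:eve}) gives
\begin{align*}
\sum_kH(S_k|Y_k,\theta)&\ge\frac{1-t}2\sum_k\big[\Ii_{B,k}(G)-\Ii_{E,k}(\sqrt t\,G)\big]\\
&\ge(1-\eta)(\alpha-o(1))K\sqrt{dL}.
\end{align*}
Insert this and (\ref{eq:first}) into (\ref{eq:split}), and let $\eta\to0$.
\end{proof}

The first term of Theorem~\ref{thm:tv} is the length of one description of the model at Bob's accuracy. The second pays for the fluctuation of $|Z_k|$, which an agent cannot observe because it does not know $\theta$. The second term dominates when $K\gg\sqrt{dL}$. In that range, an average budget of $\alpha\sqrt{dL}$ nats per agent buys efficiency $\alpha$ and no more. The threshold for full asymptotic efficiency is thus $\sqrt{d\ln(K/\epsilon)}$ nats per agent.

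\section{Convergence and Tamper Tests}
In \cite{modshift}, Eve looks for tampering by checking whether her own iterates converge. We allow her any test. Consider $N$ rounds with updates $X_k(i)=\theta(i)+Z_k(i)$. The noise is fresh in each round, and $\theta(i)\in\Theta$ may depend arbitrarily on earlier rounds.

Choose a decoy rule that specifies a mean update $\theta^\circ(i)$ as a function of earlier public transmissions. An example is the gradient step of a decoy loss at Eve's current iterate. Bob can announce this value openly. In a \emph{decoy run}, the agents transmit $\theta^\circ(i)$ plus independent $\Nn(0,\Id)$ noise, as honest agents would on the decoy problem.

To disguise LatShift, an agent writes $X+\lambda$ in the coordinates $u\in[0,1)^d$ of its lattice basis and transmits
\[
\theta^\circ(i)+\big(\Phi^{-1}(u_1),\dots,\Phi^{-1}(u_d)\big)^T .
\]
Bob can invert this map. Each message uses a fresh pair $(\Lambda,h)$. These pairs do not depend on the data, so they can be published before training.

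\begin{prop}\label{prop:decoy}
Let $\epsilon\in(0,1)$ and $\ell=\ln(2KN/\epsilon)<d/4$. At a total cost per round of at most
\[
\frac d2\ln\big(K(R+2)^2\big)+K\big(2\sqrt{d\ell}+4\ell+3\big),
\]
disguised LatShift has the following properties.
\begin{enumerate}
\item[(a)] Bob recovers all $KN$ updates exactly with probability at least $1-\epsilon$.
\item[(b)] Eve's view is within $\epsilon$ in total variation of a decoy run accompanied by independent pairs $(\Lambda,h)$.
\end{enumerate}
\end{prop}
\begin{proof}
Use Proposition~\ref{prop:seq} in each round, with $n=K$ and $r^2=d-2\sqrt{d\ell}$. This gives the cost, and the failure probability is at most $2KNe^{-\ell}=\epsilon$. Now condition on all earlier rounds. By Lemma~\ref{lem:lat}(b) and (\ref{eq:lm}), the law of the $K$ triples $(\Lambda,h,u)$ in the current round is within $\frac32Ke^{-\ell}$ of the law in which the vectors $u$ are uniform and independent of everything else. Under the latter law, the transmissions are those of a decoy round. Coupling one round at a time proves (b).
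\end{proof}

By (a), Bob's iterates equal those of the unprotected algorithm with probability at least $1-\epsilon$, so its convergence guarantees carry over. By (b), any test rejects the disguised run with probability at most $\epsilon$ more than it rejects an honest decoy run.

\section{Numerical Illustration}
The figures below are evaluations of the formulas above; no simulation was run. For $\alpha=0.99$ and $\epsilon=0.01$, the leading term in Theorem~\ref{thm:fim} is about $4.75\sqrt d$ bits. For $\epsilon=0$, Proposition~\ref{prop:null} requires at least $0.71d$ bits. At $d=10^6$ these are about $4.7\times10^3$ and $7.1\times10^5$ bits per agent.

For a non-asymptotic example, take $d=10^6$, $K=10^4$, $N=10^3$, $R=8$ and $\epsilon=10^{-6}$. Proposition~\ref{prop:decoy} protects the entire training run with an average of at most $17{,}200$ secret bits per agent per round. This is less than $0.02$ bit per coordinate.

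\section{Conclusions}
For Gaussian updates and one-way uplinks, the secret channel needed to hide a whole model grows as the square root of the dimension per agent, in addition to one description of the model. We obtained the exact leading constants under a Fisher information criterion and under a total variation criterion. Lattice shifts attain both, and they can be disguised as honest training.

The sharp constants rely on Gaussian noise of known covariance, and the multi-round guarantee needs fresh noise in every round. The converses concern a single round without feedback or a key common to the agents. Bob's decoder searches a random lattice and is not known to be efficient. Attaining the square-root law in polynomial time remains open.

\end{document}
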